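# Compact Exact Formulations for the Traffic Assignment Problem on Directed Planar Networks

Claude

*Autonomous unpublished manuscript*

The origin-based formulation of the traffic assignment problem keeps one copy of the network for each origin, so it has about $km$ variables for $k$ zones and $m$ links. We construct smaller exact formulations for directed planar networks. If all zones lie on one face, $(m+k^2)m^{o(1)}$ variables suffice. This is optimal, up to the factor $m^{o(1)}$, among linear formulations that take a full trip table as data. The same bound holds when the origins lie on one face and the destinations on another, provided that a curve crossing $O(\sqrt m)$ links joins the two faces. For zones placed anywhere, we improve on $km$ by a power of $m$ whenever $m^{1/3+\epsilon}\le k\le m^{3/5-\epsilon}$. At $k=\sqrt m$ the size falls from $m^{3/2}$ to $m^{13/9+o(1)}$. The formulations do not depend on costs or demands, and they yield the exact equilibrium total link flows. The bounds are asymptotic and concern size rather than running time.

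## Introduction

A convex program for user equilibrium must specify which link flows can carry a given table of trips. Conservation of total flow is not enough, because it forgets who is going where. The usual remedy is to separate the flow by route, by origin-destination (O-D) pair, or by origin. The last choice gives the smallest formulation of the three. Bar-Gera (2002) built a highly accurate algorithm on it, and presented it as the middle ground between link-based methods, which store little, and route-based methods, which store a great deal.

His account raises a basic question. Flows can be aggregated over destinations without any loss. Can they also be aggregated over origins, so that an exact formulation comes close to the size of a link-based one? Simply adding the flows of two origins fails, since their travelers may then exchange destinations.

We show that planarity allows a different kind of aggregation. When the zones lie on one face, as the external stations of a study area do, we obtain a formulation of almost the same size as its input. This holds for any arrangement of one-way and two-way streets, with no restriction on the routes. We then treat two faces, and use that case to improve on the origin-based formulation for arbitrarily placed zones whose number is in the range stated above. We assume a single class of travelers and a network drawn without crossings, with no turn penalties or prohibitions.

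Section 1 states the results, §2 relates them to earlier work, and §3 outlines the construction. Section 4 develops its main component. Zones on one face are treated in §5, and other placements in §6. Conclusions follow in §7, and three technical proofs are given in the Appendix.

## 1. Definitions and Problem Statement

Let $G$ be a directed graph without loops, connected when directions are ignored. It has $m$ links, and $k$ of its nodes are zones. The demand from zone $p$ to zone $q\ne p$ is $d_{pq}$. A route flow $\mathbf h\ge0$ induces total link flows $\mathbf f(\mathbf h)$. Link costs $t_a$ are positive, continuous, and nondecreasing. Define

$$\mathcal F=\{(\mathbf d,\mathbf f):\ \mathbf f\ge \mathbf f(\mathbf h)\text{ for some route flow }\mathbf h\ge0\text{ that carries }\mathbf d\}.$$

The traffic assignment problem is

$$[\mathrm{TAP}]\qquad \min\ T(\mathbf f)=\sum_a\int_0^{f_a}t_a(x)\,dx\qquad\text{s.t. }(\mathbf d,\mathbf f)\in\mathcal F .$$

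Since $T$ is strictly increasing, its minimizers are exactly the equilibrium link flows (Beckmann et al. 1956).

An *exact formulation of size $S$* consists of matrices $P,Q,R$ with $S$ columns such that

$$\mathcal F=\{(Q\mathbf x,P\mathbf x):\ R\mathbf x=0,\ \mathbf x\ge0\}.\tag{1}$$

The origin-based formulation has size $O(km)$. If every ordered pair of zones is joined by a route, then $\mathcal F$ has dimension $m+k(k-1)$, and no formulation can be smaller than that.

We work with the dual description. For a vector $\mathbf c\ge0$ of constant link costs, let $\delta(p,q)$ be the least cost of a route from $p$ to $q$, or $+\infty$ if there is none. A *cost system* is a system of homogeneous linear inequalities

$$P^t\mathbf c-Q^tD+R^t\mathbf y\ge0\tag{2}$$

whose projection onto $(\mathbf c,D)$ is $\{\mathbf c\ge0,\ D\le\delta\}$. The size of a system is its number of inequalities. We always include $\mathbf c\ge0$. Two properties then have to be checked: *soundness*, that every solution has $D\le\delta$, and *completeness*, that every $D\le\delta$ extends to a solution.

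**Lemma 1.** *If (2) is a cost system, then (1) holds.*

**Proof.** The projection is defined by the inequalities $c_a\ge0$ and $\sum_{a\subseteq r}c_a-D_{pq}\ge0$, one for each route $r$ from $p$ to $q$. By Farkas' lemma, $\mathbf f\cdot\mathbf c-\mathbf d\cdot D\ge0$ is valid on this cone exactly when $(\mathbf d,\mathbf f)\in\mathcal F$. By the same lemma, it is valid for (2) exactly when $\mathbf f=P\mathbf x$, $\mathbf d=Q\mathbf x$, and $R\mathbf x=0$ for some $\mathbf x\ge0$. □

In the following theorems $G$ is drawn in the plane without crossings.

**Theorem 1.** *If all zones lie on one face, TAP has an exact formulation of size $(m+k^2)m^{o(1)}$.*

**Theorem 2.** *Suppose that all origins lie on one face, that all destinations lie on another, and that the faces are joined by a curve that avoids the nodes and crosses $s$ links. Then TAP has an exact formulation of size $(m+k^2+s^2)m^{o(1)}$.*

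**Theorem 3.** *For any placement of the zones, TAP has an exact formulation of size $km^{1+o(1)}/\gamma$, where*

$$\gamma=\min\{k^3/m,\ m^3/k^5\}^{1/9}.$$

*If every two faces are joined by a curve that avoids the nodes and crosses $O(\sqrt m)$ links, as in a square grid, one may take $\gamma=\min\{k,\ m^2/k^3\}^{1/7}$.*

Throughout, $m^{o(1)}$ stands for $2^{O(\log^{2/3}m)}$. Each inequality we construct has a bounded number of terms, so the bounds also cover the equations and nonzero coefficients of (1).

## 2. Review of Formulations for TAP

Separation by origin goes back to Beckmann et al. (1956). The algorithms of Bar-Gera (2002) and Dial (2006) restrict each origin to an acyclic subnetwork, which depends on the current costs and still spans the network. The origin-based model remains the compact benchmark for multicommodity flow; see Spoorendonk and Petersen (2025). The fast planar algorithm of Dong et al. (2023) also uses one flow vector per commodity.

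On planar networks one can instead route trips through the separators of Lipton and Tarjan (1979). This gives a formulation of size $O(m^{3/2}+k^2\sqrt m)$, which is never of smaller order than $km$. We know of no earlier exact formulation that is polynomially smaller than $km$ for a full trip table on general directed planar networks, even with all zones on one face.

For undirected networks with terminals on one face, feasibility is characterized by cuts (Okamura and Seymour 1981). Related results hold for certain acyclic directed networks (Nagamochi and Ibaraki 1990). General directed networks are less tractable. For example, Chen and Tan (2024) show that their boundary distances cannot all be realized by one fixed system of shortest paths, although this is possible without directions.

For a given cost vector, boundary distances can be computed quickly (Klein 2005, Fakcharoenphol and Rao 2006), as can products of Monge matrices (Aggarwal et al. 1987). These algorithms branch on the costs, whereas a formulation must serve all cost vectors at once. The study of formulation size was initiated by Yannakakis (1991).

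Several of our ingredients are borrowed. Monge blocks of boundary distances are used as in Fakcharoenphol and Rao (2006). Lemma 2 is a matrix counterpart of the cut decompositions behind the Okamura-Seymour theorem. Sharing inequalities among distant parts of a polyhedron, with the error absorbed by slack, appears in work on low-dimensional polytopes (Kwan et al. 2022). The recursion in Lemma 5 is a block form of the closure algorithm of Kleene (1956). Lemma 7 adapts the argument of Lipton and Tarjan, and Theorem 3 uses the layering of Baker (1994).

## 3. Overview of the Construction

Joining two subnetworks along $n$ nodes leads to constraints $C\le A\otimes B$, where

$$(A\otimes B)(p,q)=\min_r\{A(p,r)+B(r,q)\}.$$

Written out, these are $n^3$ inequalities, one for each triple $(p,r,q)$. In a planar network, $A$ and $B$ can often be taken to be Monge matrices. If the cube of triples is split into eight cells, two opposite cells can then share one set of inequalities. Seven subproblems replace eight, as in the matrix multiplication of Strassen (1969), though for a different reason. A finer split brings the size down to almost $n^2$.

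A route may cross the joining line many times, and the distances between nodes of that line need not be Monge. However, a cost system needs only lower bounds on these distances that are strong enough for the zones. We show that the smallest such bounds are Monge. This gives Theorem 1.

Between two faces, a route may also wind around many times. We record its winding number only modulo a small integer. Winding numbers far from the best one are expensive, so they can be handled by truncating the matrices. This gives Theorem 2. Finally, removing a region around an origin and a region around a destination creates two faces, which leads to Theorem 3.

## 4. Products of Monge Matrices

A real matrix with ordered rows and columns is *submodular* if

$$A(p,r)+A(p',r')\le A(p,r')+A(p',r)\qquad(p<p',\ r<r').$$

It is *supermodular* if $-A$ is submodular, and *Monge* if it is of either type. Reversing one of the two orders exchanges the types. Adding a function of the row or of the column preserves them.

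We use the following theorem of Topkis (1978): if a function is submodular on a sublattice of a product of finite chains, then its minimum over some of the coordinates is submodular in the others. In particular, a product of Monge matrices is Monge.

Write $[n]=\{1,\dots,n\}$. A *pair function* on $[n]^3$ has the form

$$S(g)=X(g_1,g_2)+Y(g_2,g_3)+Z(g_1,g_3).$$

Call it *plain* if it has such a representation with three nonnegative terms. Two representations of the same function differ only by functions of single coordinates. Hence $X+Y+Z$ is plain exactly when there are potentials $\phi_1,\phi_2,\phi_3$, one on each coordinate, with

$$X\ge\phi_1-\phi_2,\qquad Y\ge\phi_2-\phi_3,\qquad Z\ge\phi_3-\phi_1 .\tag{3}$$

These are $3n^2$ inequalities.

For $h\in\{0,\dots,n\}^3$, let $\beta_i$ be the indicator of $g_i\le h_i$. Let $M_h(g)=1$ if the three bits agree, and $M_h(g)=0$ otherwise. Then

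$$1-M_h=\tfrac12\sum_{i<j}\mathbf 1[\beta_i\ne\beta_j],\qquad M_h+\tfrac12=\tfrac12\sum_{i<j}\mathbf 1[\beta_i=\beta_j],\tag{4}$$

so both of these functions are plain. Let $\mathcal C_n$ be the convex cone generated by the plain functions and all the $M_h$.

**Lemma 2.** *Let $A$ and $B$ be submodular $n\times n$ matrices and let $C\le A\otimes B$. After the order of $r$ is reversed, $A(p,r)+B(r,q)-C(p,q)$ belongs to $\mathcal C_n$.*

**Proof.** Raising $C$ or lowering $B$ subtracts a plain function. We may therefore take $C=A\otimes B$, and then replace $B$ by

$$B(r,q)=\max_p\{C(p,q)-A(p,r)\}.$$

By Topkis' theorem $C$ is submodular. The new $B$ is also submodular, by the same theorem applied to $A-C$ with $q$ reversed. Now $S=A+B-C\ge0$. For each $(p,q)$ it vanishes at some $r$, and for each $(r,q)$ it vanishes at some $p$.

The difference $\Delta_r(p,q)=S(p,r+1,q)-S(p,r,q)$ has the form $u_r(p)+v_r(q)$, with $u_r$ and $v_r$ nonincreasing. Suppose $S(p,r_0,q)=0$ and $r_0\le r<n$, and choose $p'$ with $S(p',r,q)=0$. If $p'\ge p$, then $\Delta_r(p,q)\ge\Delta_r(p',q)\ge0$. If $p'<p$, submodularity gives

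$$S(p',r_0,q)+S(p,r,q)\le S(p',r,q)+S(p,r_0,q)=0,$$

so $S(p,r,q)=0$ and again $\Delta_r(p,q)\ge0$. Reversing all three orders shows that $\Delta_r(p,q)\le0$ for $r<r_0$. Therefore

$$S(p,r,q)=\sum_{j<r}\max(\Delta_j,0)+\sum_{j\ge r}\max(-\Delta_j,0).$$

The term of index $j$ is the integral over $\tau\in\mathbb R$ of the indicator that the three statements

$$u_j(p)>\tau,\qquad r>j,\qquad v_j(q)>-\tau$$

are all true or all false. With $r$ reversed, this indicator is one of the finitely many $M_h$, and it vanishes for large $|\tau|$. □

Let $n=b^l$. Divide $[n]^3$ into $b^3$ *cells* of side $n/b$, and identify each cell with $[n/b]^3$ by translation. A *diagonal* is a maximal set of cells that are translates of one another in the direction $(1,1,1)$. There are $b^3-(b-1)^3\le3b^2$ diagonals.

Define cones of pair functions recursively. Let $\mathcal K_1=\{S\ge0\}$. Let $S\in\mathcal K_n$ if, for each diagonal, there is a single $S'\in\mathcal K_{n/b}$ such that $S|_K-S'$ is plain for every cell $K$ of that diagonal.

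Every member of $\mathcal K_n$ is nonnegative, and adding a plain function preserves membership. By (3), the number $N_l$ of inequalities in this description satisfies $N_0=1$ and $N_l\le3b^2N_{l-1}+3b^{2l+1}$. Thus

$$N_l\le3^{l+1}b^{2l+1}.\tag{5}$$

**Lemma 3.** *Let $n=b^l$ and $S=X+Y+Z\in\mathcal C_n$, with $X,Y\ge0$ and $-\mu\le Z\le0$. Write $S^\Lambda=\min(X,\Lambda)+\min(Y,\Lambda)+Z$. Then $S^\Lambda\in\mathcal K_n$ for $\Lambda=18^l\mu$.*

**Proof.** We first show that truncation preserves plainness. Let $R=X_R+Y_R+Z_R$, with $X_R,Y_R\le0$ and $0\le Z_R\le t$. On any cell,

$$S-R\text{ plain and }\Lambda\ge2(\mu+t)\quad\Longrightarrow\quad S^\Lambda-R\text{ plain}.\tag{6}$$

Indeed, take potentials (3) for $S-R$. Since $Z-Z_R\le0$, we can add a common constant so that $\phi_3\le0\le\phi_1$. Clip all potentials to $[-\mu-t,\mu+t]$. The third inequality survives because $Z-Z_R\ge-\mu-t$. The clipped difference $\phi_1-\phi_2$ is at most $\min(X-X_R,\Lambda)\le\min(X,\Lambda)-X_R$, and likewise for $Y$. This proves (6).

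We now use induction on $l$. The case $l=0$ is immediate. For $l\ge1$, put $\Lambda'=18^{l-1}\mu$, so that $\Lambda\ge2\mu+16\Lambda'$.

Write $S$ as a plain function plus $\sum_h w_hM_h$ with $w_h\ge0$. Assign each $h$ to a cell whose index $(j_1,j_2,j_3)$ satisfies $(j_i-1)n/b\le h_i\le j_in/b$ for all $i$. On that cell, $M_h$ is a function $M_{h'}$ on $[n/b]^3$. On the other cells of the same diagonal, $M_h=1$. On every remaining cell one bit is constant, so $M_h$ is plain there.

Fix a diagonal. Let $t_K$ be the weight assigned to its cell $K$, and let $t=\sum_Kt_K$.

*Case 1: $t\le8\Lambda'$.* Let $S'=\sum w_hM_{h'}$, summed over the $h$ assigned to this diagonal. Then $S'\in\mathcal C_{n/b}$. We have $\mathcal C_{n/b}\subseteq\mathcal K_{n/b}$ by the induction hypothesis, applied after shifting constants among the three terms and choosing the parameter $\mu$ so large that nothing is truncated. By (4), $S|_K-S'$ is plain for every cell $K$ of the diagonal, and $S'$ has the form required of $R$. By (6), $S^\Lambda|_K-S'$ is plain.

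*Case 2: $t>8\Lambda'$.* Let $K^*$ be a cell of greatest weight and let $S'=S^{\Lambda'}|_{K^*}$. This belongs to $\mathcal K_{n/b}$ by induction, and $S^\Lambda|_{K^*}-S'$ is plain. Any other cell $K$ of the diagonal has $t_K\le t/2$. By (4), $S|_K-(t-\frac32t_K)$ is plain, and $t-\frac32t_K\ge t/4>2\Lambda'$. By (6), $S^\Lambda|_K-2\Lambda'$ is plain. So is $2\Lambda'-S'$, and hence so is their sum $S^\Lambda|_K-S'$. □

From now on, $L=\lceil(\log_2m)^{1/3}\rceil$.

**Lemma 4.** *For matrix variables $A,B,C$ of dimensions at most $n=O(m)$, there is a system of size $n^2m^{o(1)}$, written $C\preceq A\otimes B$, that implies $C\le A\otimes B$. It is solvable in each of the following cases.*

*(a) $A$ and $B$ are Monge and $C\le A\otimes B$.*

*(b) There are nonnegative Monge matrices $A',B'$ and a number $\mu\ge0$ such that*

$$A\ge\min(A',18^L\mu),\qquad B\ge\min(B',18^L\mu),\qquad C\le\min(A'\otimes B',\mu).$$

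*Solvability depends only on the function $A(p,r)+B(r,q)-C(p,q)$.*

**Proof.** Put $b=\lceil n^{1/L}\rceil$, and repeat rows and columns until every dimension is $b^L\le2^Ln$. Require $A+B-C$ to be a sum of four functions, one in each copy of $\mathcal K_{b^L}$ obtained by choosing the directions of $p$ and $q$. The size follows from (5), and the implication follows from nonnegativity.

In (b), one choice of directions makes $A'$ and $B'$ submodular. Apply Lemmas 2 and 3 with $X=A'$, $Y=B'$, and $Z=-\min(A'\otimes B',\mu)$. Case (a) follows from (b) by adding constants and taking $\mu$ large. □

For a product of several factors, $\preceq$ denotes a chain of these systems with intermediate matrix variables. Case (a) extends to such chains.

## 5. Zones on One Face

A *disc* is a network drawn without crossings in a closed disc, with finitely many nodes, its *ports*, on the boundary. Its links have costs $c_a$ or zero. A system *describes* the disc if its projection onto $\mathbf c$ and a matrix $e$, indexed by pairs of ports, is $\{\mathbf c\ge0,\ e\le\delta\}$. A disconnected disc is described by the systems of its components together.

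In completeness proofs we may add a *ring*, that is, two-way links of large cost between consecutive ports. This leaves finite distances between ports unchanged, and it makes the others finite but as large as we wish.

If ports $p,p',q,q'$ occur in this cyclic order, any route from $p$ to $q$ meets any route from $p'$ to $q'$. Exchanging their final segments gives

$$\delta(p,q)+\delta(p',q')\ge\delta(p,q')+\delta(p',q).\tag{7}$$

This also holds when cyclically consecutive ports in the list coincide. Thus finite distances from one arc of the boundary to a disjoint arc are supermodular. Within one arc, they are supermodular on each of the lattices $\{p\le q\}$ and $\{p\ge q\}$.

Number the ports $1,\dots,n$ in cyclic order, and let $2\ell<n$. To *close a seam of length $\ell$* is to join port $j$ to port $n+1-j$ by a two-way link of zero cost, for $j=1,\dots,\ell$.

Let $\delta_j$ denote distances after the first $j$ joins. At that stage the network is a disc whose ports are $Z_j=\{j+1,\dots,n-j\}$. For $i<j$, the sets $R_{ij}=Z_i\setminus Z_j$ and $Z_j$ are complementary arcs of $Z_i$. Give a pair $(p,q)$ the sign $+$ if $p\le q$ and the sign $-$ if $p\ge q$.

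**Lemma 5.** *There is a system of size $\ell^2m^{o(1)}$, independent of the network inside the disc, with matrix variables $e,\Theta^+,\Theta^-$ on $R_{0\ell}\times R_{0\ell}$, that has the following properties.*

*(a) In every solution with $e\le\delta_0$, we have $\Theta^\pm\le\delta_\ell$.*

*(b) If $\delta_0$ is finite between all ports, there is a solution in which $e=\delta_0$, both $\Theta^\pm$ are Monge, and*

$$\delta_\ell(p,q)\le\delta_0(p,r)+\Theta^\sigma(r,r')+\delta_0(r',q)$$

*for all $r,r'\in R_{0\ell}$ and all $(p,q)\in Z_\ell\times Z_\ell$ of sign $\sigma$.*

*The network may be infinite.*

**Proof.** We define recursively a system for stages $i<j$. It has an input $e$, intended to bound $\delta_i$ on $R_{ij}\times R_{ij}$, and outputs $\Theta^\pm$, intended to bound $\delta_j$ there. For $j=i+1$ the system is $\Theta^\pm\le0$.

Otherwise let $h=\lfloor(i+j)/2\rfloor$, $R_1=R_{ih}$, and $R_2=R_{hj}$. Apply the system for $(i,h)$ to the restriction of $e$, and call its outputs $\Theta_1^\pm$. For pairs of sign $\sigma$ in $R_2\times R_2$, require

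$$e'\le e,\qquad e'\preceq e\otimes\Theta_1^\sigma\otimes e.\tag{8}$$

Here each product has its own output matrix, which bounds $e'$ on the pairs of that sign. Apply the system for $(h,j)$ to $e'$, and call its outputs $\Theta_2^\pm$.

The set $R_2$ has two halves, one below $Z_j$ and one above it. For $y\in R_2$ and $p,q\in Z_j$, the signs of $(p,y)$ and $(y,q)$ depend only on the half containing $y$. Using these respective signs, impose on each half

$$I\preceq\Theta_1^\pm\otimes e\ \text{ on }R_1\times R_2,\qquad O\preceq e\otimes\Theta_1^\pm\ \text{ on }R_2\times R_1.$$

Finally require

$$\begin{array}{ll}
\Theta^\sigma\le\Theta_2^\sigma&\text{on }R_2\times R_2,\\
\Theta^\sigma\preceq I\otimes\Theta_2^\sigma&\text{on }R_1\times R_2,\\
\Theta^\sigma\preceq\Theta_2^\sigma\otimes O&\text{on }R_2\times R_1,\\
\Theta^\sigma\le\Theta_1^\sigma,\quad \Theta^\sigma\preceq I\otimes\Theta_2^\sigma\otimes O&\text{on }R_1\times R_1.
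\end{array}\tag{9}$$

A product with inner indices in $R_2$ is imposed separately for each choice of halves. Each step of the recursion uses a bounded number of products of dimension $O(j-i)$, which gives the stated size.

For (a), use induction. A walk at stage $h$ that meets no port of $R_1$ is a walk at stage $i$. Any other walk can be split at its first and last visits to $R_1$. Hence (8) gives $e'\le\delta_h$, and in the same way $I,O\le\delta_h$. Splitting a walk at stage $j$ at its first and last visits to $R_2$, if there are any, shows that (9) gives $\Theta^\sigma\le\delta_j$.

For (b), in the system for $(i,j)$ set $e=\delta_i$ and

$$\Theta^\sigma(r,r')=\max_{(p,q)\in Z_j\times Z_j\text{ of sign }\sigma}\{\delta_j(p,q)-\delta_i(p,r)-\delta_i(r',q)\}.\tag{10}$$

By (7), the expression in braces is supermodular once the orders of $r$ and $r'$ are reversed. By Topkis' theorem $\Theta^\sigma$ is Monge. The triangle inequality gives $\Theta^\sigma\le\delta_j$, which settles the case $j=i+1$.

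In the recursive step, (10) for $\Theta_1$ shows that $e'=\delta_h$ satisfies the inequalities in (8). Set $I$ and $O$ equal to their defining products. For $(p,q)\in Z_j\times Z_j$ of sign $\sigma$, $r,r'\in R_1$, and $y,y'\in R_2$, formula (10) for the two subsystems gives

$$\begin{aligned}
\delta_j(p,q)&\le\delta_h(p,y)+\Theta_2^\sigma(y,y')+\delta_h(y',q),\\
\delta_h(p,q)&\le\delta_i(p,r)+\Theta_1^\sigma(r,r')+\delta_i(r',q),\\
\delta_h(p,y)&\le\delta_i(p,r)+I(r,y),\\
\delta_h(y',q)&\le O(y',r')+\delta_i(r',q).
\end{aligned}$$

Substituting these and $\delta_j\le\delta_h\le\delta_i$ into (10) gives every inequality in (9). All factors are Monge on the blocks used, so Lemma 4(a) applies. □

**Lemma 6.** *If a disc with $n$ ports is described by a system, then $n^2m^{o(1)}$ further inequalities describe the disc obtained by closing a seam.*

**Proof.** Add the system of Lemma 5, and impose (8) on $Z_\ell\times Z_\ell$ with $\Theta$ in place of $\Theta_1$. Soundness follows by splitting walks as above. For completeness, add a ring and use Lemmas 5(b) and 4(a). □

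It remains to assemble the network by closing seams. A *piece* is a connected finite disc with at least one port, whose ports are pendant and whose other nodes, the *inner* nodes, have degree at most three. Here a two-way link of zero cost counts as one edge.

To *cut* an edge is to replace it by two pendant edges that end in new ports. Both keep its direction, and one carries its cost. Slitting a disc along a simple arc that starts at the boundary cuts the edges that the arc crosses. Closing the resulting seam restores all distances.

**Lemma 7.** *For a piece with $n$ ports and $\nu$ inner nodes, put $\Psi=n^2+C_0\nu\log_2\nu$, where $C_0$ is a sufficiently large absolute constant. If $\nu\ge2$, some slit, cutting $\ell$ edges, divides the piece into two pieces, each with an inner node, such that*

$$\Psi-\Psi_1-\Psi_2\ge(n+\ell)^2/3.$$

**Proof.** The proof is in the Appendix. □

**Proof of Theorem 1.** We show that every disc with $O(m)$ links and $n=O(m)$ ports is described by a system of size $(m+n^2)m^{o(1)}$. Make the ports pendant, and replace each inner node by a path of two-way links of zero cost, with one node per incident edge. Each component that has a port is now a piece.

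Apply Lemma 7 until every piece has one inner node. Such a piece is described by a bounded number of inequalities. Then undo the slits with Lemma 6. By telescoping $\Psi$, the squared numbers of ports in all these applications sum to $O(n^2+m\log m)$. This proves the claim.

For the theorem, take the face containing the zones as the outer face, attach a port to each zone, and apply Lemma 1. □

## 6. Other Placements of the Zones

Two further lemmas deal with winding. Call a matrix *separable* if it has the form $U(p,q)=\alpha(p)+\beta(q)$.

**Lemma 8.** *Let $\tilde D$ be submodular on $\mathbb Z\times\mathbb Z$, with $\tilde D(p+n_1,q+n_2)=\tilde D(p,q)$. For $p\in[n_1]$ and $q\in[n_2]$, put $D_w(p,q)=\tilde D(p,q+wn_2)$. Suppose that the entrywise minimum $D_*=\min_wD_w$ exists. Then there are a separable matrix $U$, a number $\mu\ge0$, and an integer $w_0$ such that*

$$U\le D_*\le U+\mu,\qquad D_w\ge U+\mu(|w-w_0|-6)/5\quad\text{for all }w.$$

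**Lemma 9.** *Let $W=\rho^L$ for an integer $\rho\le m^{o(1)}$, and let $F,\Phi,E,D$ be matrix variables of dimensions at most $n=O(m)$. There is a system of size $n^2m^{o(1)}$ that implies*

$$D\le F\otimes\Phi^w\otimes E\qquad(0\le w<W),$$

*where powers are taken with respect to $\otimes$. It is solvable if $F,\Phi,E$ are Monge and, for some separable $U$, some $\mu\ge0$, and some integer $w_0$, we have $D\le U+\mu$ and*

$$F\otimes\Phi^w\otimes E\ge\max\{D,\ U,\ U+\mu(|w-w_0|-6)/5\}\qquad(0\le w<W).$$

Both lemmas are proved in the Appendix.

**Proof of Theorem 2.** We may assume that the curve is simple and crosses no link twice. Attach ports to the origins and destinations inside their faces, and cut along the curve. The result is a rectangular disc, which we call a *sheet*. It has the origins on its bottom, the destinations on its top, and $s$ ports on each side.

Place copies of the sheet, indexed by $\mathbb Z$, from left to right, and join matching side ports by two-way links of zero cost. A simple route from $p$ to $q$ lifts to a path from $p$ in sheet $0$ to $q$ in some sheet $w$. The lift meets at most $s+1$ consecutive sheets.

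The proof of Theorem 1 provides a system that describes one sheet. By doubling $O(\log(s+1))$ times with Lemma 6, we describe a *strip* of at least $s+1$ sheets, keeping only the ports of its first and last sheets. In each doubling, both halves use the same variables. Each use of a sheet or strip below has its own copy of the describing system.

To handle $w=0$, join two strips, and bound $D$ by the variables for the origins and destinations of the last sheet of the left strip. The case $w\le-1$ is the mirror image of $w\ge1$, which we now treat.

Take the following blocks of distance variables:

- $F$, from the origins of the last sheet of a strip to the right side of the strip;
- $B$, from the left side of a single sheet to its right side;
- $E_0$, from the left side of a strip to the destinations of its first sheet.

Let $\Theta'$ be the output of Lemma 5 for joining a strip to a single sheet on its right. Let $\Theta''$ be the output for joining two strips. In both cases keep the rows of the left part and the columns of the right part, and use the sign of the pairs that lead from the left part to the right part. Impose

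$$\Phi\preceq\Theta'\otimes B,\qquad E\preceq\Theta''\otimes E_0,$$

together with the system of Lemma 9 for $\rho=\lceil s^{1/L}\rceil$. The total size is $(m+k^2+s^2)m^{o(1)}$.

For soundness, consider a lift that ends in sheet $w\ge1$. Let $r_j$ be its first visit to the right side of sheet $j$, for $0\le j<w$. The segment up to $r_0$ costs at least $F(p,r_0)$. Split the segment from $r_{j-1}$ to $r_j$ at its last visit to the left side of sheet $j$. By Lemma 5(a), this segment costs at least $\Phi(r_{j-1},r_j)$. In the same way the final segment costs at least $E(r_{w-1},q)$. Since $w\le s\le W$, the route costs at least $D_{pq}$.

For completeness, let $D\le\delta$. Add the same ring to every sheet, and let $\tilde D$ give the distances from bottom to top in the doubly infinite row of sheets. This matrix is periodic, and it is submodular by (7). Its minimum $D_*$ is attained, since it is a distance matrix in the finite network formed by joining the two sides of one sheet. For a sufficiently costly ring, $D\le D_*$.

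Give $B$ the distances in the sheet. Give $F$ and $E_0$ the distances in half-infinite rows of sheets. These values are admissible, because they do not exceed the distances in the finite strips.

Choose $\Theta'$ and $\Theta''$ by Lemma 5(b), with half-infinite rows in place of the strips and with a further ring to make all distances finite. In this application, count the origins of the last $W$ sheets of the left part as ports. This is allowed because the system of Lemma 5 involves only the ports of the seam. Let $\Phi$ and $E$ equal their defining products. They are Monge, as is $F$.

Let $F_j$ give the distances from the origins of sheet $0$ to the right side of sheet $j$, using only sheets of index at most $j$. Thus $F_0=F$. Lemma 5(b) and translation invariance give

$$F_j\le F_{j-1}\otimes\Phi,\qquad D_j\le F_{j-1}\otimes E\qquad(1\le j\le W).$$

Hence $F\otimes\Phi^w\otimes E\ge D_{w+1}$ for $0\le w<W$. Lemma 8 now supplies the hypotheses of Lemma 9, and Lemma 1 completes the proof. □

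For Theorem 3 we use the division theorem of Klein et al. (2013) in the following form. For $1\le u\le n$, the edges of a simple plane triangulation with $n$ nodes can be covered by $O(u)$ connected subgraphs, called *regions*. Each region has $O(n/u)$ nodes, of which $O(\sqrt{n/u})$ also belong to other regions.

**Proof of Theorem 3.** We may assume $\gamma\ge1$, since otherwise the origin-based formulation suffices. Put $\kappa=\max(1,k^2/m)$ and, rounding up,

$$u_1=\kappa\gamma^2,\qquad u_2=\kappa\gamma^4,\qquad s=\gamma\kappa m/k .$$

Reduce the degrees to three as before, and subdivide links to make the graph simple. Extend it to a triangulation with bounded degree and $O(m)$ nodes as follows. In each face, add a cycle as long as the boundary walk, join it to that walk by a band of triangles, and triangulate its interior in a zigzag. The added edges carry no traffic.

Take divisions with parameters $u_1$ and $u_2$. Assign each origin $p$ to a region $P$ of the first division that contains it, and each destination $q$ to a region $Q$ of the second. We identify a region with its node set. Because degrees are bounded, $O(\sqrt{m/u_i})$ links enter or leave it. The system has four parts.

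*Hubs.* In a breadth-first search of the triangulation, some residue class of levels modulo $s$ contains $O(m/s)$ nodes. Call these nodes hubs. For each hub, use ordinary node potentials to bound from below the distances to it and from it. Bound each $D_{pq}$ by the corresponding sum of two potentials. This accounts for all routes through hubs, with $O((m/s)(m+k^2))$ inequalities.

*Ends of routes.* For each region, delete its nodes, and turn the links that leave or enter it into pendant terminals. The region is connected, so in each remaining component these terminals lie on one face. The system of Theorem 1 therefore bounds the cost of every excursion outside the region, with $m^{1+o(1)}$ inequalities.

For each origin $p$, introduce potentials $x_p$ on its region $P$, with $x_p(p)=0$. Constrain them along the links inside $P$ and along the excursion bounds. Then $x_p(v)\le\delta(p,v)$. Define $y_q(v)\le\delta(v,q)$ on $Q$ in the same way. These potentials need $O(km/u_1)$ inequalities.

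*Middles of routes.* For each pair of regions $P,Q$, each link $a$ leaving $P$, and each link $a'$ entering $Q$, introduce a variable $C_{PQ}(a,a')$. It is to bound from below the cost of every route that starts with $a$, ends with $a'$, and has no intermediate node in $P$, in $Q$, or among the hubs. If $a=a'$, require $C_{PQ}(a,a)\le c_a$. Otherwise delete these nodes, and treat separately each component that has a link from $P$ and a link to $Q$.

If $P$ and $Q$ lie in the same face of the component, use the system of Theorem 1. If they lie in different faces, no other component can be adjacent to both, so this happens at most once. The component then occupies fewer than $s$ consecutive levels. A curve that follows the search tree from $P$ to the root and on to $Q$ passes at most $2s$ of its nodes, and can be perturbed to cross $O(s)$ of its links. Use the system of Theorem 2. Over all pairs of regions, the size is $u_1u_2(m+s^2)m^{o(1)}$.

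*Assembly.* Write $a_t$ and $a_h$ for the tail and head of a link. For each region $P$ of the first division, each link $a$ leaving it, and each destination $q$ with region $Q$, require

$$z_P(a,q)\le C_{PQ}(a,a')+y_q(a'_h)\quad\text{for all }a'\text{ entering }Q,$$

and also $z_P(a,q)\le y_q(a_t)$ if $a_t\in Q$. For each origin $p$ with region $P$, require

$$D_{pq}\le x_p(a_t)+z_P(a,q)\quad\text{for all }a\text{ leaving }P,$$

and also $D_{pq}\le x_p(q)$ if $q\in P$. These are $O(km\sqrt{u_1/u_2}+k^2\sqrt{m/u_1})$ inequalities.

To check soundness, take a route that avoids the hubs and ends outside $P$. Let $a$ be its last link leaving $P$. Either $a_t\in Q$, or there is a first link $a'$, at or after $a$, that enters $Q$. In both cases the inequalities bound $D_{pq}$ by the cost of the route. The remaining routes are covered directly.

For completeness, choose $\Omega\ge\max(0,\max D)$. Give the potentials, the excursion bounds, and the $C_{PQ}$ their true least costs, capped at $\Omega$. Give each $z_P$ the least of $\Omega$ and its upper bounds. Every resulting upper bound on $D_{pq}$ is either the cost of a walk from $p$ to $q$ or at least $\Omega$, so it is satisfied.

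Since $s\ge\sqrt m$, the total size is at most

$$m^{o(1)}\left(\frac{m(m+k^2)}s+\frac{km}{u_1}+km\sqrt{\frac{u_1}{u_2}}+k^2\sqrt{\frac m{u_1}}+u_1u_2s^2\right).$$

The first four terms in parentheses are $O(km/\gamma)$. The last is $O(\gamma^8\kappa^4m^2/k^2)$, which is also $O(km/\gamma)$ because $\gamma^9=k^3/(\kappa^4m)$.

Under the additional assumption on faces, omit the hubs and apply Theorem 2 with curves that cross $O(\sqrt m)$ links. The first term disappears, and the last becomes $u_1u_2m=O(\kappa^2\gamma^6m)$. This is $O(km/\gamma)$ for $\gamma^7=k/\kappa^2$. □

## 7. Conclusions and Future Research

An exact formulation of TAP does not always need one copy of the network per origin. On a directed planar network with its zones on one face, a formulation almost as small as the network and trip table together is enough. With zones placed anywhere, the origin-based size can be reduced by a power of $m$ when $m^{1/3+\epsilon}\le k\le m^{3/5-\epsilon}$. A few overpasses can be accommodated by making one node of each a hub, at a cost of $O(m+k^2)$ per overpass.

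The factor $m^{o(1)}$ is large. We have run no experiments and claim no gain on networks of present size. The formulations also give only total link flows, without the immediate route interpretation of an origin-based solution.

Two questions remain. The first is whether size $(m+k^2)m^{o(1)}$ can be reached for every placement of the zones. The second is whether the shared variables of §4 support a flow-shifting algorithm as simple as the origin-based one.

## Appendix

**Proof of Lemma 7.** Ignore directions and, for the moment, ports. The *level* of a face is the least number of edges that must be crossed to reach it from the outer face. Let $V_i$ be the set of inner nodes on faces of level at most $i$, with $V_{-1}=\emptyset$. Let $s_i$ count the edges with exactly one end in $V_i$.

Degrees are at most three, so any two distinct faces at a node are adjacent. Hence all neighbors of $V_{i-1}$ lie in $V_i$, and $s_i\le3|V_i\setminus V_{i-1}|$. Take the least $i$ with $s_i\le i$. Then

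$$|V_i|\ge\max\{2,\ i(i+1)/6\}\ge(i+1)^2/12.$$

The subgraph $H'$ induced by $V_i$ is connected, because face boundaries are connected and each face of positive level shares an edge with one of lower level. Every face of $H'$ can be reached from the outer face by crossing at most $i+1$ edges.

Take a breadth-first tree in the dual of $H'$, rooted at the outer face. The edges it does not cross form a spanning tree of $H'$. Removing any edge $a$ of this spanning tree divides $V_i$ into two connected parts. At most $2i+3$ edges join them, since these edges are dual to a fundamental cycle of the breadth-first tree.

Attach each component outside $V_i$ to a part adjacent to it. We obtain two connected parts of the whole piece, joined by at most $2i+3+s_i\le3(i+1)$ edges. These edges form a simple cycle in the dual. Since $a$ is one of them, a shortest dual path from the outer face to this cycle has length at most $i+1$.

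Slit along that path and then once around the cycle, stopping just after its last edge. This cuts $\ell\le4(i+1)$ edges. Their duals contain exactly one cycle, so exactly two components result. Their port counts satisfy $n_1+n_2=n+2\ell$. It remains to choose $a$.

*Case 1: $n\ge400(i+1)$.* All ports are attached to $V_0$, with at most three at a node. Since the spanning tree has degree at most three, we can choose $a$ so that each part receives at least $(n-3)/3\ge0.3n$ of them. Also $\ell\le n/100$, so $n_1^2+n_2^2\le(0.3^2+0.72^2)n^2$. The term $\nu\log_2\nu$ does not increase, and $\Psi$ falls by at least $0.39n^2\ge(n+\ell)^2/3$.

*Case 2: $n<400(i+1)$.* Choose $a$ so that each part has at least $|V_i|/4\ge(i+1)^2/48$ inner nodes. The term $\nu\log_2\nu$ falls by at least the size of the smaller part. Both $n_1^2+n_2^2$ and $(n+\ell)^2$ are at most $408^2(i+1)^2$. Thus $C_0=96\cdot408^2$ suffices. □

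**Proof of Lemma 8.** The quantity

$$\tilde D(p,q+n_2)-\tilde D(p,q)=\tilde D(p-n_1,q)-\tilde D(p,q)$$

is nonincreasing in $p$ and nondecreasing in $q$. For an entry $x\in[n_1]\times[n_2]$, put $\Delta_x(w)=D_{w+1}(x)-D_w(x)$. Then $\Delta_x$ is nondecreasing. Moving the row back one period and the column forward one period gives, for any two entries,

$$\Delta_x(w)\le\Delta_{x'}(w+2).\tag{11}$$

Fix an entry $x_0$, and let $w_0$ minimize $D_w(x_0)$. Renumber so that $w_0=0$. Put

$$\varepsilon=\min\{\Delta_{x_0}(4),\ -\Delta_{x_0}(-5)\}\ge0 .$$

Reversing both orders exchanges these two numbers, so we may assume $\varepsilon=\Delta_{x_0}(4)$. By (11), every entry satisfies

$$\Delta_x(-7)\le-\varepsilon,\qquad \Delta_x(-3)\le0\le\Delta_x(2)\le\varepsilon\le\Delta_x(6).$$

Every entry therefore attains its minimum at some $w\in[-2,2]$, and

$$D_2\le D_*+4\varepsilon,\qquad D_w\ge D_*+(|w|-6)\varepsilon .$$

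Let $V(p,q)=D_2(p,1)+D_2(1,q)-D_2(1,1)$. Submodularity gives

$$0\le V(p,q)-D_2(p,q)\le\Delta_{(1,1)}(2)-\Delta_{(p,1)}(2)\le\varepsilon .$$

Take $\mu=5\varepsilon$ and $U=V-\mu$. □

**Proof of Lemma 9.** Put $M=12+10\cdot18^{L(L+1)}$. With $O(L\rho)$ product systems, introduce lower bounds $\Phi_{ij}$ for $\Phi^{j\rho^i}$, where $0\le i<L$ and $1\le j<\rho$. Introduce matrices $X_i^v$ for $0\le i\le L$ and residues $v$ modulo $M$. Require $X_L^0\le F$ and, for all $v$, $i<L$, and $1\le j<\rho$,

$$X_i^{v\rho}\le X_{i+1}^v,\qquad X_i^{v\rho+j}\preceq X_{i+1}^v\otimes\Phi_{ij},\qquad D\preceq X_0^v\otimes E .$$

There are $O(LM\rho)=m^{o(1)}$ products. By downward induction on $i$, we have $X_i^{z\bmod M}\le F\otimes\Phi^{z\rho^i}$ for $0\le z<\rho^{L-i}$. This proves the implication.

For solvability, set $\Phi_{ij}=\Phi^{j\rho^i}$, which is Monge. Write $U=\alpha+\beta$, and define

$$\phi_i(r)=\min_{0\le w<\rho^i,\ q}\{(\Phi^w\otimes E)(r,q)-\beta(q)\}.$$

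Then $\phi_{i+1}\le\phi_i$, and the following matrices are nonnegative and Monge:

$$\begin{aligned}
\hat E(r,q)&=E(r,q)-\beta(q)-\phi_0(r),\\
\hat\Phi_{ij}(r,r')&=\Phi_{ij}(r,r')+\phi_i(r')-\phi_{i+1}(r),\\
Y_{iz}(p,r)&=(F\otimes\Phi^{z\rho^i})(p,r)-\alpha(p)+\phi_i(r)\qquad(0\le z<\rho^{L-i}).
\end{aligned}$$

Indeed, each entry of $Y_{iz}$ is at least some entry of $F\otimes\Phi^w\otimes E-U$ with $z\rho^i\le w<(z+1)\rho^i$.

Put $\Lambda_i=18^{L(i+1)}\mu$. The same observation shows that $Y_{iz}\ge\Lambda_L$ unless this range of $w$ contains an integer with $|w-w_0|<6+5\cdot18^{L(L+1)}$. For each $i$, the exceptional values of $z$ lie among $M$ consecutive integers. Each residue class thus contains at most one of them. Define

$$\hat X_i^v=\min\Big\{\Lambda_i,\ \min_{z\equiv v\ (\mathrm{mod}\ M)}Y_{iz}\Big\},\qquad X_i^v(p,r)=\hat X_i^v(p,r)+\alpha(p)-\phi_i(r).$$

Then $\hat X_i^v=\min(\Lambda_i,Y)$ for a single nonnegative Monge matrix $Y$. This matrix is either one $Y_{iz}$ with $z\equiv v$, or the constant $\Lambda_i$.

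The inequality $X_L^0\le F$ is immediate. The inequality $X_i^{v\rho}\le X_{i+1}^v$ follows from $Y_{i,z\rho}=Y_{i+1,z}+\phi_i-\phi_{i+1}$, together with $\phi_{i+1}\le\phi_i$ and $\Lambda_i\le\Lambda_{i+1}$.

In the product systems the potentials cancel, so we may use the matrices with hats. Write $\hat X_{i+1}^v=\min(\Lambda_{i+1},Y)$. Since $Y_{i+1,z}\otimes\hat\Phi_{ij}=Y_{i,z\rho+j}$ and $\hat\Phi_{ij}\ge0$, both forms of $Y$ give

$$\hat X_i^{v\rho+j}\le\min(\Lambda_i,\ Y\otimes\hat\Phi_{ij}).$$

Lemma 4(b) applies because $\Lambda_{i+1}=18^L\Lambda_i$. Finally, write $\hat X_0^v=\min(\Lambda_0,Y)$. The hypotheses give $D-U\le\min(\mu,\ Y\otimes\hat E)$, and Lemma 4(b) applies again. □
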